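# Aggregating conflicting expert opinions under arbitrary trust and dual trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Troffaes aggregates conflicting lower previsions through second-order bounds on trust and dual trust. He reduces natural extension to a finite linear program when every upper dual trust equals one and the second-order gamble is increasing. We remove both restrictions, keeping his setting of finitely many outcomes and assessments. For the gambles that define the aggregate, or the trust and dual trust in a finitely generated model, the costs of the resulting program can be computed exactly from rational data. Linear programming suffices for these costs too, provided that no expert with upper dual trust below one is strictly more informative than an expert with upper trust below one. This proviso cannot be dropped: without it, rational data on three outcomes can give an irrational aggregate. Finally, second-order consistency is decidable in polynomial time for two outcomes, NP-complete for three, and complete for the existential theory of the reals for every fixed larger number.

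## 1. Introduction

When experts contradict each other, a modeller who accepts all their assessments incurs a sure loss. Troffaes [13] lets her state instead how far she relies on each of them. She imagines a representative expert and bounds two probabilities for each real expert. *Trust* is the probability that the representative accepts every transaction that the real expert accepts. *Dual trust* is the probability of the converse inclusion. Natural extension then produces an aggregate.

This natural extension involves one constraint for every coherent lower prevision. The main result of [13] reduces the constraints to finitely many, under two assumptions: all upper dual trust is one, and the second-order gamble is increasing. Three questions are left open there:

- how to aggregate when some upper dual trust is below one;
- how to calculate the upper trust and the lower dual trust of a further model;
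- how to interpret general second-order assessments operationally.

We answer these questions, the second for finitely generated models. Theorem 1 gives a finite program for arbitrary assessments, an exact algorithm for the inferences just listed, and a frequency interpretation. Theorem 2 shows that linear programming alone performs these inferences under a non-nesting condition. This condition holds in the case treated in [13]. It also holds for *all* trust and dual trust intervals if no expert's model dominates another's.

The remaining results show that Theorem 2 cannot be extended to all assessments. Theorem 3 determines the complexity of consistency for every fixed number of outcomes. Four outcomes already suffice to encode arbitrary systems of polynomial inequalities. Section 6 gives rational data whose aggregate is irrational, and hence is not the value of any finite rational linear program.

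Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 describes the model. Section 5 contains the theorems and their proofs. The example and a discussion follow in Sections 6 and 7.

## 2. Lower previsions

Let $\Omega$ be a finite set of outcomes and $\Delta$ the simplex of mass functions on it. A gamble is a vector $X\in\mathbb R^\Omega$, with expectation $\langle X,p\rangle$ under $p$. We also regard $X$ as the function $p\mapsto\langle X,p\rangle$.

Coherent lower previsions correspond to *credal sets*, the non-empty compact convex sets $K\subseteq\Delta$, through $\underline P_K(X)=\min_KX$; see [16]. Smaller sets correspond to larger, more informative lower previsions. We write $\mathcal P$ for the set of credal sets, with the Hausdorff metric. The map $K\mapsto\underline P_K$ preserves mixtures $(1-s)K+sK'$ and identifies $\mathcal P$ with a convex subset of a normed space.

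We use separation in the following form. If $v\in\Delta\setminus K$, then some gamble vanishes at $v$ and is positive on $K$.

The experts form a set $N=\{1,\dots,n\}$. Expert $k$ assesses buying prices for finitely many gambles and avoids sure loss. Subtracting each price from its gamble gives a finite set $G_k$, and the expert's credal set is the polytope
$$C_k=\{p\in\Delta:\langle g,p\rangle\ge0\text{ for all }g\in G_k\}.$$
For $I,J\subseteq N$, the unanimity and conjunction rules give
$$A_I=\operatorname{conv}\bigcup_{k\in I}C_k,\qquad B_J=\bigcap_{l\in J}C_l,$$
with $A_\emptyset=\emptyset$ and $B_\emptyset=\Delta$.

## 3. Earlier work: a short review

The model of [13] extends de Cooman's lower desirability functions [5]. Utkin [14] and Utkin and Augustin [15] give linear programming methods for hierarchical models whose unknown first-order model is a single distribution. Dual trust concerns an unknown *set* of distributions, and those methods do not cover it. Later aggregation rules such as [3] rest on different models. We know of no later solution to the three questions above.

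Grouping possible worlds by the assessed events that they satisfy, and then taking a solution of small support, is standard in probabilistic satisfiability [8]. Theorem 1 starts from this device. The difficulty here is to decide which groups are non-empty and to optimise over them.

Our complexity results borrow several ideas from computational geometry. Das and Goodrich [4] prove NP-hardness by placing planar instances on three-dimensional polytopes. Abrahamsen, Adamaszek and Miltzow [1] obtain multiplication from addition and inversion. Stade [12] proves NP-membership for fractional-linear constraints in two variables, and Lemma 2 below is a strict-inequality counterpart of that result. The closest hardness theorem we know is that of Dobbins, Holmsen and Miltzow [6] on nested polytopes. There the dimension grows with the input and the number of vertices is limited. Here the dimension is three and the convex set is otherwise unrestricted.

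The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. It contains NP. We use four known results.

- **(F1)** Quantifier elimination over the reals is effective. It takes polynomial time when the number of variables is fixed and degrees are written in unary [2].
- **(F2)** Solvability of a system of strict polynomial inequalities, with integer coefficients and monomials written out as products, is $\exists\mathbb R$-complete [11], [9, Proposition 3.5].
- **(F3)** A 3-connected plane graph can be realised, with its faces, as a convex 3-polytope with integer vertices in polynomial time [10].
- **(F4)** Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [7, problem LO2].

## 4. The second-order model

The representative expert has an unknown credal set $K$. The modeller assesses a probability interval $[\underline t_k,\overline t_k]\subseteq[0,1]$ for the event $K\subseteq C_k$ (trust), and an interval $[\underline t'_k,\overline t'_k]\subseteq[0,1]$ for $K\supseteq C_k$ (dual trust). The natural extension of a bounded $Z:\mathcal P\to\mathbb R$ is
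$$
\begin{aligned}
\underline E(Z)=\sup_{\kappa,\lambda,\mu,\nu\ge0}\ \inf_{K\in\mathcal P}\Big[Z(K)-\sum_{k\in N}\big(&\kappa_k(1_{K\subseteq C_k}-\underline t_k)+\lambda_k(\overline t_k-1_{K\subseteq C_k})\\
{}+{}&\mu_k(1_{K\supseteq C_k}-\underline t'_k)+\nu_k(\overline t'_k-1_{K\supseteq C_k})\big)\Big].
\end{aligned}\tag{1}
$$
There is *second-order consistency* if $\underline E(0)$ is finite. Otherwise $\underline E$ is identically $+\infty$.

Following the order on lower previsions, we call $Z$ *increasing* if $K\subseteq K'$ implies $Z(K)\ge Z(K')$, and *decreasing* if $-Z$ is increasing. Put $X_*(K)=\min_KX$. The lower and upper aggregates of $X$ are $\underline E(X_*)$ and $-\underline E((-X)_*)$.

The *standard* gambles are
$$\pm X_*,\qquad\pm1_{K\subseteq R},\qquad\pm1_{K\supseteq R},$$
where $X$ is a gamble and $R\in\mathcal P$ is a polytope. They give both bounds on the representative's lower and upper previsions, and both bounds on the trust and dual trust of $R$. Only three of these six types are increasing.

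## 5. Main results

Let
$$U=\{l:\overline t_l<1\},\qquad U'=\{k:\overline t'_k<1\}.$$
For possibly empty polytopes $A,B\subseteq\Delta$ and sets $S\subseteq U'$, $T\subseteq U$, define the *cell*
$$\mathcal C(A,B;S,T)=\{K\in\mathcal P:A\subseteq K\subseteq B,\ \ C_k\not\subseteq K\ (k\in S),\ \ K\not\subseteq C_l\ (l\in T)\}.$$
We abbreviate $\mathcal C_{IJ}=\mathcal C(A_I,B_J;U'\setminus I,U\setminus J)$.

**Theorem 1.** *For arbitrary assessments and every bounded $Z$,*
$$\underline E(Z)=\min\sum_{I,J}\alpha_{IJ}z_{IJ},\qquad z_{IJ}=\inf_{\mathcal C_{IJ}}Z.\tag{2}$$
*There is one variable $\alpha_{IJ}\ge0$ for each pair with $\mathcal C_{IJ}\ne\emptyset$, and the constraints are*
$$\sum\alpha_{IJ}=1,\qquad\underline t_k\le\sum_{J\ni k}\alpha_{IJ}\le\overline t_k,\qquad\underline t'_k\le\sum_{I\ni k}\alpha_{IJ}\le\overline t'_k\qquad(k\in N).$$
*The program is feasible exactly when there is second-order consistency. In that case some optimal solution has at most $2n+1$ non-zero entries.*

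*If $Z$ is standard and all data are rational, then the non-empty cells and their costs can be computed exactly, and the costs are algebraic numbers.*

*Proof.* The *pattern* of $K$ is the pair $(\{k:C_k\subseteq K\},\{l:K\subseteq C_l\})$. The sum in (1) depends on $K$ only through its pattern. By finite linear programming duality, $\underline E(Z)$ is the value of the stated program with two changes: only patterns that occur are used, and each costs the infimum of $Z$ over the sets having that pattern. A set with pattern $(I,J)$ lies in $\mathcal C_{IJ}$, so the minimum in (2) is at most $\underline E(Z)$.

Conversely, take a feasible $\alpha$ and choose $K_{IJ}\in\mathcal C_{IJ}$ with $Z(K_{IJ})\le z_{IJ}+\varepsilon$. Draw $K_{IJ}$ with probability $\alpha_{IJ}$. The event $K\subseteq C_k$ then has probability at least $\sum_{J\ni k}\alpha_{IJ}$, with equality if $k\in U$. The same argument applies to dual trust. Thus the lottery satisfies every assessment, and taking expectations in (1) gives $\underline E(Z)\le\sum\alpha_{IJ}z_{IJ}+\varepsilon$. This proves (2) and the consistency criterion.

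Fix the $2n$ constrained sums at their values in an optimal solution. The remaining program has $2n+1$ equations, so a basic optimal solution has the claimed support.

For the last statement, we claim that $\mathcal C(A,B;S,T)$ is non-empty exactly when $A\subseteq B$ and there are points $p_l\in B$ for $l\in T\cup\{0\}$, and points $v_k\in C_k$ and gambles $h_k$ for $k\in S$, such that
$$
\begin{gathered}
p_l\notin C_l\quad(l\in T),\qquad\langle h_k,v_k\rangle=0,\quad h_k>0\text{ on }A\quad(k\in S),\\
\langle h_k,p_l\rangle>0\quad(k\in S,\ l\in T\cup\{0\}).
\end{gathered}\tag{3}
$$
Given $K$ in the cell, take any $p_0\in K$, points $p_l\in K\setminus C_l$, vertices $v_k\notin K$ of $C_k$, and separating gambles $h_k$. Given a solution of (3), the convex hull of $A$ and the $p_l$ belongs to the cell.

This argument also shows that the infimum of $X_*$ over the cell is the infimum of $\langle X,p_0\rangle$ subject to (3). Likewise, its supremum is the supremum of $\min\{\min_AX,\min_l\langle X,p_l\rangle\}$, where $\min_\emptyset X=+\infty$. For the indicators, we must decide whether the cell stays non-empty after adding one inclusion or non-inclusion involving $R$. That is another system of the form (3). Now apply (F1). ∎

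### 5.1. The generalised conjunction rule and an operational interpretation

Suppose that $U'=\emptyset$ and $Z$ is increasing. Every non-empty $\mathcal C_{IJ}$ then contains $B_J$, so $z_{IJ}=Z(B_J)$. Moving each weight to the pattern of $B_J$ preserves feasibility and gives the program of [13, Theorem 2], whose dual is [13, Theorem 1].

In general, the proof shows that $\underline E(Z)$ is the infimum of the expected value of $Z$ over lotteries on at most $2n+1$ credal sets that satisfy the assessments. The frequency interpretation of [13] therefore extends to all four bounds. In particular, $\overline t'_k$ limits the rate at which the modeller adopts a model whose every transaction expert $k$ accepts.

We shall use one special case repeatedly. The assessments $\underline t_k=1$, $\overline t_k=0$, $\underline t'_k=1$ and $\overline t'_k=0$ respectively *require*
$$K\subseteq C_k,\qquad K\not\subseteq C_k,\qquad K\supseteq C_k,\qquad K\not\supseteq C_k.$$
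If all non-vacuous assessments are of these kinds, consistency means that some $K$ meets all requirements, and $\underline E(Z)$ is the infimum of $Z$ over such $K$.

### 5.2. When linear programming suffices

System (3) is bilinear. We show that its two groups of unknowns can be treated separately under the following condition.

> **(H)** There are no $k\in U'$ and $l\in U$ with $C_k\subsetneq C_l$.

Condition (H) holds if all upper dual trust is one, and also if all upper trust is one. It holds for arbitrary assessments if no credal set is strictly contained in another, for instance if all experts are Bayesian.

For a cell $\mathcal C(A,B;S,T)$, define the following finite sets.

- For $k\in S$ and each vertex $v\notin A$ of $C_k$, take finitely many conic generators of $\{h:\langle h,v\rangle=0,\ h\ge0\text{ on }A\}$. Let $F_k$ collect all these generators.
- For $l\in T$, let $V_l$ collect the vertices of the polytopes $B\cap\{g\le0\}$, where $g\in G_l$ and $\min_Bg<0$. Let $V_0$ be the vertex set of $B$.

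Finally, put
$$W=\{p\in B:\text{for each }k\in S\text{ there is }h\in F_k\text{ with }\langle h,p\rangle>0\}.$$

**Theorem 2.** *Assume (H). For every standard $Z$, the non-empty cells, their costs and $\underline E(Z)$ can be found by finitely many linear programs. For rational data, all finite values are rational.*

*More precisely, let $\mathcal C=\mathcal C(A,B;S,T)$ with $\dim B\ge2$.*

1. *$\mathcal C$ is non-empty if and only if $A\subseteq B$, $C_k\not\subseteq A$ for all $k\in S$, and $B\not\subseteq C_l$ for all $l\in T$.*
2. *Let $\mathcal C$ be non-empty and let $Z$ be any bounded upper semicontinuous gamble. If $Z$ is increasing, replacing $T$ by $\emptyset$ does not change $\inf_{\mathcal C}Z$. If $Z$ is decreasing, replacing $S$ by $\emptyset$ does not change it.*
3. *If $\mathcal C$ is non-empty, then*
$$\inf_{\mathcal C}X_*=\inf_WX,\qquad\sup_{\mathcal C}X_*=\min\Big\{\min_AX,\ \min_{l\in T\cup\{0\}}\max_{V_l}X\Big\}.$$

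The proof rests on an interpolation property. Write $[A,B]=\{K\in\mathcal P:A\subseteq K\subseteq B\}$. Call $K$ *too large* if it contains some $C_k$ with $k\in S$, and *too small* if it is contained in some $C_l$ with $l\in T$.

**Lemma 1.** *Assume (H) and $\dim B\ge2$. Let $K_0\subseteq K_1$ belong to $[A,B]$, with $K_0$ not too large and $K_1$ not too small. Then some $K_s=(1-s)K_0+sK_1$, $0\le s\le1$, lies in the closure of $\mathcal C$.*

*Proof.* The too large sets and the too small sets form closed subsets of $\mathcal P$. By (H), a set that is both must equal some $C_k$, so there are only finitely many such sets.

Suppose the conclusion fails. Then the two closed classes cover the segment, $K_0$ is too small, and $K_1$ is too large. Hence $K_0\ne K_1$, and some $K_s$ with $0<s<1$ belongs to both classes. Choose a ball $\mathcal B$ about $K_s$ in $[A,B]$ that misses $\mathcal C$.

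We check that the convex set $[A,B]$ is not contained in a line. If $A=\emptyset$, it contains all singletons of $B$. Otherwise $A\subsetneq B$, and any two credal sets on the line through $A$ and $B$ are comparable. Take $q\notin A$ in the relative interior of $B$, and a gamble $h$ that vanishes at $q$ and is positive on $A$. Since $\dim B\ge2$, it vanishes at another point $q'\in B$. The sets $\operatorname{conv}(A\cup\{q\})$ and $\operatorname{conv}(A\cup\{q'\})$ are incomparable, because each contains just one zero of $h$.

Thus $\mathcal B$ is convex of dimension at least two. It remains connected when we delete the finitely many sets that are both too large and too small. The two classes partition the remainder into relatively closed parts. Neither part is empty, because $K_r$ is too small for $r<s$ and too large for $r>s$. This is a contradiction. ∎

*Proof of Theorem 2.* The conditions in (1) are clearly necessary. For sufficiency, apply Lemma 1 with $K_1=B$ and $K_0=A$. If $A$ is empty, take for $K_0$ a singleton of $B$ that differs from every $C_k$.

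For (2), upper semicontinuity gives $\inf_{\mathcal C}Z\le Z(K)$ on the closure of $\mathcal C$. Let $Z$ be increasing and $K_0\in\mathcal C(A,B;S,\emptyset)$. Lemma 1 with $K_1=B$ gives a superset of $K_0$ in that closure, so $\inf_{\mathcal C}Z\le Z(K_0)$.

Now let $Z$ be decreasing and $K_1\in\mathcal C(A,B;\emptyset,T)$. We need a subset of $K_1$ in the closure. Apply the lemma with $K_0=A$ or, if $A$ is empty, with a singleton of $K_1$ different from every $C_k$. This choice can fail only if $A$ is empty and $K_1$ is a singleton. In that case $K_1$ is itself a limit of singletons in $\mathcal C$. The reverse inequalities in (2) are immediate.

For (3), we first observe that
$$C_k\not\subseteq\operatorname{conv}(A\cup\{p\})\iff\langle h,p\rangle>0\text{ for some }h\in F_k.$$
For the forward implication, separate a vertex of $C_k$ from the hull and expand the separating gamble in generators. For the converse, let $h$ be a generator belonging to the vertex $v\notin A$. Any representation of $v$ in the hull would give positive weight to $p$, contradicting $\langle h,v\rangle=0$.

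Hence $W$ is the union of the members of $\mathcal C(A,B;S,\emptyset)$. By (2), $\inf_{\mathcal C}X_*=\inf_WX$. The gamble $1_{K\subseteq R}$ is also increasing and upper semicontinuous, so its infimum is zero exactly when $W\not\subseteq R$.

Next, $B\setminus C_l$ is dense in the union of the polytopes defining $V_l$. An open half-space therefore meets $B\setminus C_l$ exactly when it meets $V_l$. It follows that a gamble $h$ is positive on some member of $\mathcal C(A,B;\emptyset,T)$ exactly when
$$h>0\text{ on }A,\qquad\max_{V_l}h>0\quad(l\in T\cup\{0\}).\tag{4}$$
Taking $h=X-c$ for constants $c$, and using (2), gives the second formula. The gamble $1_{K\supseteq R}$ is decreasing and upper semicontinuous. Its infimum is therefore zero exactly when some $h$ satisfying (4) vanishes at a vertex of $R$.

The suprema of the two indicators are determined by whether the cells $\mathcal C(A,B\cap R;S,T)$ and $\mathcal C(\operatorname{conv}(A\cup R),B;S,T)$ are empty.

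It remains to treat cells with $\dim B\le1$. Their members are intervals. The cell is described by a Boolean combination of linear inequalities in the two endpoints, and standard gambles are piecewise linear in these endpoints.

In every case we have reached finitely many feasibility or optimisation problems with weak and strict linear inequalities. Their coefficients can be taken rational when the data are. Linear programming solves them, and Theorem 1 completes the calculation. ∎

### 5.3. The complexity of consistency

**Theorem 3.** *Fix $\Omega$, and let the experts and assessments be given by rational data. Deciding second-order consistency is*

1. *possible in polynomial time if $|\Omega|\le2$;*
2. *NP-complete if $|\Omega|=3$;*
3. *$\exists\mathbb R$-complete if $|\Omega|\ge4$.*

*The hardness in (3) holds even if all trust and dual trust bounds are 0 or 1, and every expert is either Bayesian or assesses a single gamble. Under (H), the problem is in NP for every fixed $\Omega$.*

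We need one lemma for three outcomes.

**Lemma 2.** *Consider strict inequalities $F>0$ with rational coefficients, each of the form $F=ax_ix_j+bx_i+cx_j+d$ with $i\ne j$, including bounds $-2<x_i<2$. If the system is solvable, it has a rational solution of polynomial bit length.*

*Proof.* For all small $\varepsilon>0$, the system $F\ge\varepsilon$ has a non-empty compact solution set. Take its lexicographically least point. If $F$ depends on two variables, then $a(d-\varepsilon)\ne bc$ for small $\varepsilon$. The equation $F=\varepsilon$ then makes either variable an invertible fractional-linear function of the other.

Join two variables if such an equation holds at the chosen point. Fix $x_i$, and express all variables of its component in terms of $x_i$ along a spanning tree. The other tight constraints of the component become equations $q(\varepsilon,x_i)=0$ of degree at most two in $x_i$. These polynomials have polynomial degree and bit length, and they come from a finite list independent of $\varepsilon$.

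At least one of the equations is non-trivial at the given $\varepsilon$. Otherwise $x_i$ could move in both directions, with the whole component following strictly monotonically, which contradicts lexicographic minimality. So each $x_i$ is the least or greatest real root of a non-zero polynomial $q_i(\varepsilon,\cdot)$. Along some sequence $\varepsilon\to0$, the polynomials and the choices of root are constant.

For each $F$, consider the set of $\varepsilon>0$ for which the relevant polynomials are non-zero and their chosen roots exist and satisfy $F\ge\varepsilon$. This set accumulates at zero. By (F1), it is defined by sign conditions on univariate polynomials of polynomial size, whose positive roots exceed $2^{-\beta}$ for a polynomially bounded $\beta$. Hence it contains $2^{-\beta}$. With a common $\beta$, all inequalities $F\ge2^{-\beta}$ hold simultaneously at some point. Rounding that point proves the lemma. ∎

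*Proof of Theorem 3, except for the hardness in (3).* By Theorem 1, consistency is certified by at most $2n+1$ non-empty cells that support a feasible $\alpha$. For fixed $\Omega$, all vertices of the polytopes involved can be listed in polynomial time. System (3) therefore gives membership in $\exists\mathbb R$.

By (F1), we can decide in polynomial time whether a cell contains a segment or a point. Together with Theorem 2(1), this gives membership in NP under (H).

For two outcomes, the pattern of an interval depends only on the positions of its endpoints among those of the $C_k$. There are $O(n^2)$ patterns, so the program over patterns has polynomial size. One outcome is trivial.

For three outcomes, it remains to certify a cell having a two-dimensional member $K$. Guess vertices $v_k\notin K$ of $C_k$ for $k\in S$. For $l\in T$, guess a non-zero $g_l\in G_l$ that is negative somewhere on $K$. If $g_l\le0$ throughout $K$, add this inequality to $B$ and discard $l$. Every two-dimensional subset of the new $B$ still fails to lie in $C_l$. Check that $A\subseteq B$ and $\dim B=2$.

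Each remaining line $g_l=0$ meets the interior of $K$. So there are points $p_l$ on these lines, interior to $B$, and non-zero gambles $h_k$ that vanish at $v_k$ and are positive on $A$ and at all $p_l$. Conversely, such data certify the cell. A small closed neighbourhood in $B$ of $\operatorname{conv}(A\cup\{p_l\})$ belongs to it, or a suitable small disc if that hull is empty.

Each $p_l$ has one bounded parameter. So does each $h_k$, after scaling a guessed coordinate of largest modulus in the plane $v_k^\perp$ to $\pm1$. Lemma 2 now provides a short certificate.

For NP-hardness, start from a formula as in (F4), with at least three variables. Take a rational convex polygon $B\subseteq\Delta$ with one vertex $q_i$ per variable, and let $A$ be the hull of its edge midpoints. Let $v_i$ be the centroid of the corner triangle cut off by $A$ at $q_i$. Let $O_i$ be the open half-plane where the barycentric coordinate of $q_i$ in this triangle exceeds $1/2$. Then $v_i\in\operatorname{conv}(A\cup\{p\})$ for every $p\in B\cap O_i$.

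Require $A\subseteq K\subseteq B$. For a positive clause with index set $\Gamma$, require $K\not\subseteq B\setminus\bigcup_{i\in\Gamma}O_i$. For a negative clause, require $K\not\supseteq\operatorname{conv}\{v_i:i\in\Gamma\}$. Given such a $K$, making variable $i$ true exactly when $v_i\in K$ satisfies the formula. Given a satisfying assignment, the hull of $A$ and the $q_i$ of the true variables meets all requirements. ∎

### 5.4. Hardness with four outcomes

We first turn polynomial inequalities into a planar network, then place the network on a polytope, and finally read off the experts. Put
$$\phi_c(x)=\frac{x}{1-cx}.$$
Near zero these maps are increasing, and $\phi_c\circ\phi_{c'}=\phi_{c+c'}$.

**Step 1: networks.** A *network* is a plane multigraph, with loops allowed, in which each vertex has its own unknowns and each edge end carries a linear form in them. Up to positive rational factors, the forms around a vertex, read in one of the two directions, are a sublist of one of the following lists:
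$$\text{fork: }(x,-x,-x),\qquad\text{sum: }(x,y,-x-y),\qquad\text{crossing: }(x,y,-x,-y).$$
An edge with forms $L,L'$ has a label $c\in\{-1,0,1\}$ and imposes
$$L+L'-cLL'>0.\tag{5}$$
Near zero, this says that $-L'<\phi_c(L)$.

**Lemma 3.** *From a system as in (F2), one can construct a network in polynomial time with the following properties. If the system is solvable, the network has solutions arbitrarily close to zero. If the network has a solution with all unknowns in $(-1,1)$, the system is solvable.*

*Proof.* Homogenise with a new variable $x_0>0$. The system becomes $f_j>0$, with each $f_j$ homogeneous of positive degree, so solutions can be scaled towards zero. The identities
$$x^2=\phi_{-1}\big(\tfrac12\phi_1(x)-\tfrac12\phi_{-1}(x)\big),\qquad xy=\tfrac14(x+y)^2-\tfrac14(x-y)^2$$
let us evaluate the $f_j$ in polynomially many steps. Each step is $w=au+bv$ with non-zero rational $a,b$, or $w=\phi_c(u)$ with $c=\pm1$.

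Give each computed quantity two unknowns $w^-,w^+$, and put $x^-=x^+=x$ for inputs. For a linear step, require $w^-$ to be strictly below, and $w^+$ strictly above, the respective interval-arithmetic bound. For example, if $a>0>b$, require $w^-<au^-+bv^+$ and $w^+>au^++bv^-$. For the other steps, require
$$u^--w^-+cu^-w^->0,\qquad w^+-u^+-cu^+w^+>0.$$
For each output, require $w^-+w^->0$.

For any solution in the open cube, induction shows that the true values are defined and satisfy $w^-\le w\le w^+$. The inputs then solve the original system. Conversely, a sufficiently small solution of that system, with sufficiently tight bounds, gives a solution as close to zero as desired. The following changes preserve both properties.

On the cube, every inequality is monotone in each occurrence of an unknown. Call an occurrence positive or negative accordingly. Suppose that $x$ has more than three occurrences, or three of the same sign. Replace two occurrences of the same sign by a new unknown $x'$, and add $x-x'>0$ if they are positive, or $x'-x>0$ if they are negative. Repeating this makes every unknown a fork, after a change of sign if needed.

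Replace each three-term inequality $L_1+L_2+L_3>0$ by a sum vertex and the edges $L_1+x>0$, $L_2+y>0$, $L_3-x-y>0$. Every inequality now has the form (5).

Draw the graph with polynomially many simple crossings, and insert a crossing vertex at each. This replaces (5) by $L+x>0$ and $-x+L'+cxL'>0$, and treats the other edge in the same way using $y$. The new pair implies (5) by monotonicity, since the forms are signed unknowns whenever $c\ne0$. Conversely, choose $-x$ just below $L$. ∎

**Step 2: a polytope.** Subdivide every network edge twice. Along each of the three resulting edges, attach a thin triangular face with a new third vertex. Attach further small triangular faces at the network vertices, so that each has four designated triangles. Place them so that, in cyclic order, the $i$th triangle belongs to the $i$th form of the list whenever that form is used.

Add edges until the graph is maximal plane. It is then a 3-connected triangulation, and our triangles remain faces. Let $|\Omega|=4$. By (F3) and an affine map, we obtain a corresponding rational polytope $Q$ in the interior of $\Delta$.

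Represent a vertex $a$ of $Q$ by its mass function $m_a$. Represent a facet $b$ by a gamble $m_b$ that is zero on $b$ and positive elsewhere on $Q$. Then $\langle m_a,m_b\rangle\ge0$, with equality exactly for incident pairs.

The *nodes* are the vertices of the subdivided network and the triangles along its edges. Each network edge gives a path $a_0,a_1,\dots,a_6$, alternating between vertex nodes and facet nodes. There are no other incidences between nodes.

For each node $a$, we choose rational vectors $e_a,d_a,g_a$ with the following property.

> **(E)** The vectors $m_a,e_a,d_a$ form a basis of $g_a^\perp$. Moreover, $\langle g_a,m_{a'}\rangle>0$ for every other vertex $a'$ of $Q$ if $a$ is a vertex, and for every other facet $a'$ if $a$ is a facet.

*Network vertices.* Let $h_1,\dots,h_4$ be the gambles of the four designated facets. They correspond to four vertices, in cyclic order, of a polygonal face of the polar polytope. Any three are therefore independent. Since the diagonals cross, positive rescaling gives $h_1+h_3=h_2+h_4$. Any four values satisfying this relation are the pairings of some vector with the $h_i$. Choose the vectors as follows.

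| type | $g_a$ | $(\langle h_i,e_a\rangle)_i$ | $(\langle h_i,d_a\rangle)_i$ |
|---|---|---|---|
| fork | $h_1+h_2+2h_4$ | $(1,-1,-2,0)$ | $(1,5,1,-3)$ |
| sum | $h_1+h_2+h_3$ | $(1,0,-1,0)$ | $(0,1,-1,-2)$ |
| crossing | $h_1+h_2+h_3+h_4$ | $(1,0,-1,0)$ | $(0,1,0,-1)$ |

Property (E) holds because three facets share at most one vertex. Each facet node $b$ is incident with at most one network vertex $a$. We can thus rescale $m_b$ positively so that
$$\langle m_b,\,m_a+xe_a+yd_a\rangle$$
is exactly the form prescribed by the network, where $y=0$ at a fork.

*Inner nodes of a path.* Consider an edge with forms $L,L'$ and label $c$, and index its nodes by $0,\dots,6$. Choose $e_1,\dots,e_5$ with
$$\langle e_i,m_{i-1}\rangle=-1,\quad\langle e_i,m_{i+1}\rangle=1,\quad e_1\perp e_0,d_0,\quad e_5\perp e_6,d_6.\tag{6}$$
This is possible because, by (E), both $m_0,e_0,d_0,m_2$ and $m_6,e_6,d_6,m_4$ are bases of $\mathbb R^4$. Put $c_i=\langle e_i,e_{i+1}\rangle$ for $1\le i\le4$. We can also arrange that
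$$c_1+c_2+c_3+c_4=\langle e_1+e_3,e_2\rangle+\langle e_3+e_5,e_4\rangle=c.\tag{7}$$

Indeed, (6) allows us to add any vector of $\{m_2,m_4\}^\perp$ to $e_3$. This plane differs from $\operatorname{span}(m_1,m_3)$, since $\langle m_1,m_4\rangle>0$. So we may assume that $e_1+e_3\notin\operatorname{span}(m_1,m_3)$. Adding a suitable vector of $\{m_1,m_3\}^\perp$ to $e_2$ then gives (7).

To complete (E) for $1\le i\le5$, choose
$$f\in\{m_i,e_i\}^\perp\setminus\operatorname{span}(m_{i-1},m_{i+1}).$$
The two planes differ by (6). Besides $a_i$, at most one vertex or facet $a'$ of the same kind is incident with both $a_{i-1}$ and $a_{i+1}$. If it exists, then $\{m_i,m_{a'}\}^\perp=\operatorname{span}(m_{i-1},m_{i+1})$, so we can choose the sign of $f$ to make $\langle f,m_{a'}\rangle>0$.

For small $\tau>0$, the vector $g_i=m_{i-1}+m_{i+1}+\tau f$ has the positivity required in (E) and is orthogonal to $m_i$ and $e_i$. Since $g_i,m_{i-1},m_{i+1}$ are independent, there is $d_i\in g_i^\perp$ with $\langle d_i,m_{i-1}\rangle=\langle d_i,m_{i+1}\rangle=1$. This establishes (E).

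*Patches.* For a small $\delta\in(0,1)$, define
$$\Pi_a=\{m_a+xe_a+yd_a:|x|\le\delta,\ y\in Y_a\},$$
where $Y_a=[-\delta,\delta]$ at sums and crossings, and $Y_a=[-\delta,0]$ at all other nodes. We claim that the polynomial system is solvable exactly when the following holds.

> **(∗)** One can choose $u_a\in\Pi_a$ for all nodes so that $\langle u_a,u_b\rangle>0$ for every vertex node $a$ and facet node $b$.

For small $\delta$, the inequality is automatic for non-incident pairs. At a fork or inner node, $d_a$ pairs positively with $m_b$ for every incident node $b$, and hence with all of $\Pi_b$. Raising $y$ to zero at these nodes therefore preserves (∗).

With these $y$ equal to zero, (6) turns the six inequalities along a path into
$$L-x_1>0,\qquad x_i-x_{i+1}+c_ix_ix_{i+1}>0\quad(1\le i\le4),\qquad x_5+L'>0.$$
For small $\delta$, the middle inequalities say that $x_{i+1}<\phi_{c_i}(x_i)$. By (7) and monotonicity, the chain implies $-L'<\phi_c(L)$, which is (5). Conversely, every sufficiently small solution of (5) extends to a solution of the chain within the patches. Lemma 3 proves the claim.

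**Step 3: the experts.** Fix a rational interior point $o$ of $Q$. Below, $a$ denotes a vertex node and $b$ a facet node. By (E), the gamble $g_a$ is positive on $Q\setminus\{m_a\}$, and $g_b$ is a positive multiple of a point in the relative interior of $b$. We normalise positive vectors whenever we use them as mass functions.

For every node $r$, write the cone over its rectangular patch as
$$\{u\in g_r^\perp:\langle f_{r,j},u\rangle\ge0,\ j=1,\dots,4\},$$
with each $f_{r,j}$ positive on the relative interior of the patch. Put $g_{r,j}=g_r+\eta f_{r,j}$. For small $\delta$, and then small $\eta>0$, continuity gives these properties:

- The vectors $g_{b,j}$ and the members of every $\Pi_a$ have positive entries.
- Each $g_{a,i}$ is positive at $o$, at all $g_{b,j}$, and on $\Pi_{a'}$ for every vertex node $a'\ne a$.
- Each member of $\Pi_b$ is positive at $o$ and at all $g_{b',j}$ with $b'\ne b$.

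Introduce one expert for each of the requirements
$$o\in K,\qquad g_{b,j}\in K,\qquad g_b\notin K,\qquad K\subseteq\{g_{a,j}\ge0\},\qquad K\not\subseteq\{g_a\ge0\}.\tag{8}$$
The first three kinds of expert are Bayesian, and the other two assess a single gamble. It remains to show that (8) is satisfiable exactly when (∗) holds.

Suppose that $K$ satisfies (8). The gamble $g_a$ is positive at $o$ and negative somewhere on $K$, so it vanishes at some $u_a\in K$. The inequalities $\langle g_{a,j},u_a\rangle\ge0$ place $u_a$ in the cone over $\Pi_a$. Separation gives a gamble $u_b$ that vanishes at $g_b$ and is positive on $K$. Since $g_{b,j}\in K$, it lies in the cone over $\Pi_b$. All pairings $\langle u_a,u_b\rangle$ are positive, and rescaling gives (∗).

Conversely, suppose that (∗) holds. Its inequalities are strict, so we may take all chosen vectors in the relative interiors of their patches. Then $\langle g_{r,j},u_r\rangle>0$ for every node $r$. Let $K$ be the convex hull of $o$, all $g_{b,j}$, and all $u_a-\sigma o$, where $\sigma>0$ is small. By the listed properties, every $g_{a,j}$ and every $u_b$ is positive on $K$. Moreover, $\langle u_b,g_b\rangle=0$ and $\langle g_a,u_a-\sigma o\rangle<0$. Hence $K$ satisfies (8).

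Each vector in the construction arises from boundedly many linear-algebra operations on data of polynomial bit length. Each choice of $\tau$, $\delta$ or $\eta$ only has to preserve polynomially many strict inequalities of bounded degree that hold when the parameter is zero. These parameters can therefore be chosen with polynomial bit length, and the reduction takes polynomial time.

For $|\Omega|>4$, extend all vectors by zeros and add a fully trusted expert who gives the original four outcomes probability one. With (F2), this completes the proof of Theorem 3. ∎

## 6. A numerical example

Let $\Omega=\{1,2,3\}$ and $X=(4,11,-10)$. There are six experts.

- Experts 1, 2 and 3 are Bayesian, with mass functions $(3,2,2)/7$, $(2,3,2)/7$ and $(2,2,3)/7$. Each has upper dual trust zero.
- Expert 4 says that every outcome has probability at most $5/14$, and has lower dual trust one.
- Experts 5 and 6 say that $p(1)\ge1/7$ and $p(2)\ge1/7$, respectively. Both have upper trust zero.

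All other bounds are vacuous. By Section 5.1, the upper aggregate of $X$ is the supremum of $X$ over all points of all credal sets that meet these requirements.

Use coordinates $(x,y,z)=7p-(2,2,2)$. Then $x+y+z=1$, the simplex is $\{x,y,z\ge-2\}$, and $X=2x+3y$. The Bayesian experts are the unit vectors, and $C_4$ is the triangle of their midpoints. Experts 5 and 6 assert $x\ge-1$ and $y\ge-1$. Every point of $\Delta$ with $z\ge0$ has $X=3(x+y)-x\le5$.

If we omit the upper dual trust bounds, we are in the setting of [13]. The set $K=\Delta$ is allowed, and the upper aggregate is $11$.

If we instead omit the upper trust bounds, Theorem 2 applies. The set $W$ consists of the points with at least two positive coordinates. The upper aggregate is $9$, approached at $(0,3,-2)$.

Now keep all bounds, so that (H) fails. Separating an allowed set $K\supseteq C_4$ from the three unit vectors gives $r,s,t>0$ such that
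$$x+ry>0,\qquad z+sx>0,\qquad z+ty>0\qquad\text{on }K.\tag{9}$$
The set $K$ contains a point with $x=-1$ and a point with $y=-1$. Substituting them in (9) gives
$$s+1/r<2,\qquad t+r<2.\tag{10}$$
A point of $K$ with $z<0$ must have $x,y>0$. By (9) and (10), it satisfies $2+z/x>1/r$ and $2+z/y>r$. Multiplying these inequalities and using $z=1-x-y$ gives
$$x^2-xy+y^2<1.$$
The supremum of $2x+3y$ on this ellipse is $38/\sqrt{57}>5$, approached at $(x,y)=(7,8)/\sqrt{57}$.

Conversely, take a point inside the ellipse and close to this boundary point. The numbers $2+z/x$ and $2+z/y$ are positive and have product greater than one. We can therefore choose $r,s,t>0$ so that (10) holds and the point satisfies (9). By (10), the region (9) also contains a point of $\Delta$ with $x<-1$ and one with $y<-1$. The hull of these three points and $C_4$ meets all requirements. The upper aggregate is thus
$$\frac{38}{\sqrt{57}}=\frac{2\sqrt{57}}3\approx5.033,$$
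which is irrational although all the data are rational.

## 7. Discussion and conclusion

The generalised conjunction rule extends to arbitrary trust and dual trust, with weights on cells lying between a unanimity model and a conjunction. Upper dual trust by itself does not obstruct linear programming, and neither do the decreasing standard gambles. An obstruction can arise only when upper dual trust and upper trust are bounded on a strictly nested pair of experts. The example shows that it then does arise in some cases. By Theorem 3, consistency on four or more outcomes has no polynomial-time many-one reduction to the case (H) on a fixed number of outcomes, unless $\mathrm{NP}=\exists\mathbb R$.

Condition (H) is sufficient, and we do not claim that every instance violating it is difficult. Formula (2) holds for all bounded gambles, but our algorithms for its costs concern standard gambles. As in [13], the program may have exponentially many variables. It would be useful to identify further classes of expert assessments for which it can be solved in polynomial time.
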